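# Which Valid Inequalities Lift to Facets in Box-Constrained Quadratic Programming?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $QPB_n$ be the convex hull of the points $(x,xx^T)$ with $x\in[0,1]^n$. Burer and Letchford determined which facets of the Boolean quadric polytope are also facets of $QPB_n$. We consider an arbitrary valid inequality $p\ge0$ and determine when it can be lifted to a facet by adding variables. Apart from the multiples of $x_i-x_i^2$, a non-zero $p$ can be so lifted if and only if its squared terms have non-negative coefficients and all of its coefficients are algebraic, up to scaling. More generally, we give an exact formula for the least co-dimension that lifting can achieve. It follows that, for large $n$, $QPB_n$ has facets whose coefficients have ratios of exponential algebraic degree, and others whose ratios are doubly exponential in size. We also answer a question of Burer and Letchford on strengthening Boolean quadric facets without adding variables. A Boros–Hammer facet that is not already a facet of $QPB_n$ can never be strengthened to one, whereas an explicit Boolean quadric facet with $n=13$ can.

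**Keywords:** non-convex quadratic programming — facets — lifting — Boolean quadric polytope.

## 1 Introduction

In *box-constrained quadratic programming* one minimises a quadratic function, not necessarily convex, over $[0,1]^n$. If each product $x_ix_j$ is given its own variable $y_{ij}$, this $\mathcal{NP}$-hard problem becomes that of minimising a linear function over

$$QPB_n=\operatorname{conv}\left\{(x,y):\ x\in[0,1]^n,\ y_{ij}=x_ix_j\ (1\le i\le j\le n)\right\}.$$

The facets of $QPB_n$ were studied by Burer & Letchford [5]. They proved that $y_{ii}\le x_i$ induces a facet, and they characterised those facets of the *Boolean quadric polytope* $BQP_n$ that remain facets of $QPB_n$. To our knowledge, no facet of any other kind has been found since. In particular, the valid inequalities of Anstreicher & Puges [2], which involve the variables $y_{ii}$, induce smaller faces. This might suggest that all facets of $QPB_n$ come from the binary problem. Our aim is to show that they do not, and to say exactly which inequalities can occur as part of a facet.

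We identify a linear inequality in $(x,y)$ with an inequality $q(x)\ge0$, where $q$ is a *quadratic*, that is, a real polynomial of degree at most two. We call $q$ *valid* if it is non-negative on the unit box. Its *diagonal coefficients* are those of the terms $x_i^2$. A *lifting* of a valid quadratic $p$ in $m$ variables is a valid quadratic $q$ in $n\ge m$ variables such that $q(x,0)=p(x)$.

Our main result (Theorem 1) gives the least co-dimension of a face induced by a lifting of a non-zero valid $p$. In particular, some lifting induces a facet of some $QPB_n$ if and only if one of the following holds:

- $p$ is a positive multiple of $x_i(1-x_i)$ for some $i$;
- the diagonal coefficients of $p$ are non-negative, and the ratios of its non-zero coefficients are algebraic numbers.

The paper is organised as follows. Section 2 reviews earlier work. Section 3 gives a lower bound on the co-dimension of a lifting, and Section 4 shows that the bound is attained. Section 5 draws some consequences for the facets of $QPB_n$. In Section 6 we keep $n$ fixed and treat the question, raised in [5], of whether facets of $BQP_n$ can be strengthened to facets of $QPB_n$. Section 7 lists some open problems.

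Besides elementary polyhedral theory, we use basic facts on transcendence bases and derivations (see Lang [13], Chapter VIII). We write $e_i$ for a unit vector and, for $x\ge0$, we write $|x|$ for $\sum_ix_i$.

## 2 Background from the Literature

We first recall the results and ideas on which we build.

### 2.1 The set $QPB_n$

Burer & Letchford [5] showed that $QPB_n$ is full-dimensional. They also showed that it is invariant under permuting the variables and under *switching*, which replaces some of the $x_i$ by $1-x_i$. By their Theorem 3, an inequality that induces a facet of $QPB_n$ also induces a facet of $QPB_{n'}$ for all $n'>n$.

Anstreicher & Burer [1] gave semidefinite representations of $QPB_2$ and $QPB_3$. Exact conic formulations for certain sparse cases are due to Dey & Khajavirad [7] and Khajavirad [12]. Zhang & Wang [19] showed that, for $n\ge4$, no finite family of linear cuts makes the standard semidefinite relaxation exact. The *extended triangle* inequalities of [2], such as

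$$2x_1+y_{11}-2y_{12}-2y_{13}+y_{23}\ge0,$$

induce faces of dimension four or five of the nine-dimensional set $QPB_3$. Inequalities for more general domains appear in Galli & Letchford [11].

### 2.2 Facets from the Boolean quadric polytope

Padberg's polytope $BQP_n$ [15] is defined like $QPB_n$, but with $x$ binary and without the variables $y_{ii}$. Its valid inequalities correspond to *multilinear* quadratics, meaning those with zero diagonal. They are all valid for $QPB_n$ [5], and some of them are effective as cutting planes [3].

Let $f$ induce a facet of $BQP_n$. We call the binary zeros of $f$ its *roots*, and we call an index $i$ *free* if two roots differ in coordinate $i$ only. Theorem 4 and Corollary 2 of [5] state that $f$ induces a facet of $QPB_n$ if and only if every index is free.

The inequalities of Boros & Hammer [4] are obtained from

$$(v^Tx+s)(v^Tx+s-1)\ge0\qquad(v\in\mathbb Z^n,\ s\in\mathbb Z)$$

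by replacing each $x_i^2$ with $x_i$; see [6] for a recent generalisation. By Theorem 5 of [5], a facet of $BQP_n$ of this kind is a facet of $QPB_n$ precisely when $v\in\{0,\pm1\}^n$. These are the *cut-type* inequalities of [16, 17].

### 2.3 Other ideas that we use

In 0-1 programming, the facets obtained by simultaneous lifting correspond to the vertices of a polyhedron of lifting coefficients (Zemel [18]; see Sherali *et al.* [16] for $BQP_n$). We use this principle in Lemma 5. It does not suffice for $QPB_n$, where the set of lifting coefficients need not be polyhedral.

To control the remaining coefficients, we encode arithmetic operations by incidences. This general idea goes back to von Staudt and underlies the universality theorem of Mnëv [14].

The example in Subsection 6.3 uses the known fact that only one ellipsoid passes through the 27 vertices of the Schläfli polytope [8, 9, 10].

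## 3 Obstructions to Lifting

In this section we find two reasons why all liftings of an inequality may fail to induce facets. One concerns signs and the other is arithmetic.

### 3.1 Zeros and co-dimension

For a valid quadratic $q$ in $n$ variables, let $Z(q)$ be its set of zeros in $[0,1]^n$. Let $I(q)$ be the vector space of quadratics that vanish on $Z(q)$. We write $\operatorname{codim}q$ for the dimension of $QPB_n$ minus that of the face induced by $q$, so facets have co-dimension one.

**Lemma 1** *For every valid $q$, we have $\operatorname{codim}q=\dim I(q)$.*

**Proof.** The face is the convex hull of the points $(x,(x_ix_j)_{i\le j})$ with $x\in Z(q)$. Thus $I(q)$ is the space of affine functions of $(x,y)$ that vanish on the face. The claim follows because $QPB_n$ is full-dimensional. $\square$

Two simple observations will be used repeatedly.

- **(F1)** Suppose that a quadratic has no term $x_i^2$ with $i\in N$. Its value at a point $x$ of the box is then a convex combination of its values at the points obtained by rounding the fractional $x_i$, $i\in N$, in all possible ways. The weights are positive and do not depend on the quadratic.
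- **(F2)** A quadratic that vanishes on a non-trivial segment parallel to $e_i$ has no term $x_i^2$.

### 3.2 Negative diagonal coefficients

Let $I_N(q)$ be the subspace of $I(q)$ whose members have no term $x_i^2$ with $i\in N$.

**Lemma 2** *Let $q^\circ$ be valid, with no term $x_i^2$ for $i\in N$. Let $q=q^\circ+\sum_{i\in N}\lambda_ix_i(1-x_i)$, where all $\lambda_i>0$. Then $\operatorname{codim}q=|N|+\dim I_N(q^\circ)$.*

**Proof.** The set $Z(q)$ consists of the points of $Z(q^\circ)$ that are binary on $N$. Each quadratic $r$ can be written uniquely as $r^\circ+\sum_{i\in N}\eta_ix_i(1-x_i)$, where $r^\circ$ has no term $x_i^2$ with $i\in N$. Clearly $r$ vanishes on $Z(q)$ if and only if $r^\circ$ does. By (F1), applied first to $q^\circ$ and then to $r^\circ$, this happens if and only if $r^\circ$ vanishes on $Z(q^\circ)$. $\square$

### 3.3 Transcendental coefficients

A *derivation* of $\mathbb R$ is a $\mathbb Q$-linear map $D:\mathbb R\to\mathbb R$ with $D(ab)=aD(b)+bD(a)$. If $\alpha_1,\dots,\alpha_\tau$ are algebraically independent over $\mathbb Q$, there are derivations $D_1,\dots,D_\tau$ with $D_k(\alpha_k)=1$ and $D_k(\alpha_l)=0$ for $l\ne k$ [13]. Let $Dq$ denote the result of applying $D$ to each coefficient of $q$.

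**Lemma 3** *If $q$ is valid and $D$ is a derivation, then $Dq\in I(q)$.*

**Proof.** Let $x\in Z(q)$. Applying $D$ to the equation $q(x)=0$ gives

$$(Dq)(x)+\sum_i\partial_iq(x)\,D(x_i)=0.$$

If $x_i\in\{0,1\}$, then $D(x_i)=0$. Otherwise $\partial_iq(x)=0$, since $x$ minimises $q$ over the box. Hence $(Dq)(x)=0$. $\square$

The two obstructions are measured by the following quantities.

**Definition 1** *Let $p$ be valid, and let $N$ be the set of indices with a negative diagonal coefficient. Put $\nu(p)=|N|$. Let $p^\circ$ be obtained from $p$ by replacing $x_i^2$ with $x_i$ for all $i\in N$. Let $\tau(p)$ be the transcendence degree over $\mathbb Q$ of the field generated by the ratios of the non-zero coefficients of $p^\circ$. If $p^\circ=0$, put $\tau(p)=-1$.*

By (F1), $p^\circ$ is valid. Moreover,

$$p=p^\circ+\sum_{i\in N}\lambda_ix_i(1-x_i)\quad\text{with all }\lambda_i>0.\tag{1}$$

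**Proposition 1** *Every lifting $q$ of a valid quadratic $p$ satisfies $\operatorname{codim}q\ge\nu(p)+\tau(p)+1$.*

**Proof.** With $N$ and $\lambda$ as in (1), put $q^\circ=q-\sum_{i\in N}\lambda_ix_i(1-x_i)$. By (F1), this is a lifting of $p^\circ$. By Lemma 2, it suffices to show that $\dim I_N(q^\circ)\ge\tau+1$, where $\tau=\tau(p)$. We may assume that $p^\circ\ne0$.

Scale so that one coefficient of $p^\circ$ is $\pm1$. Choose algebraically independent coefficients $\alpha_1,\dots,\alpha_\tau$ of $p^\circ$, and take $D_1,\dots,D_\tau$ as above. By Lemma 3, the quadratics $q^\circ,D_1q^\circ,\dots,D_\tau q^\circ$ lie in $I_N(q^\circ)$. Their coefficients in the $\tau+1$ chosen positions form a non-singular triangular matrix, so they are linearly independent. $\square$

## 4 Lifting Valid Inequalities to Facets

We now show that the bound in Proposition 1 is always attained. Subsections 4.1 to 4.3 provide three tools. They are combined in Subsection 4.4, and the theorem follows in Subsection 4.5.

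### 4.1 Creating enough zeros

**Lemma 4** *Let $p$ be a valid quadratic in $m$ variables with non-negative diagonal. There is a valid quadratic $P$ in $d=3m+6$ variables, also with non-negative diagonal, such that:*

- *(a) $p$ is obtained from $P$ by fixing some variables at 0 or 1;*
- *(b) $P(0)=0$ and $Z(P)$ spans $\mathbb R^d$;*
- *(c) $P(\theta e_1)=\theta^2$ for all $\theta$;*
- *(d) the coefficients of $P$ are integer combinations of 1 and the coefficients of $p$.*

**Proof.** At each stage, $M$ denotes an integer that bounds the absolute values of the partial derivatives of the current quadratic on the box. First replace $p$ by

$$p(x)+(1-\sigma)\big(M|x|-p(0)\big)+\zeta^2,$$

where $\sigma$ and $\zeta$ are new variables. This is non-negative for $\sigma\in\{0,1\}$, and hence valid. It vanishes at the origin. If we renumber so that $\zeta$ comes first, then (a), (c) and (d) hold.

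Next, for each of these $m+2$ variables $x_i$ in turn, replace the current quadratic $P(x)$ by

$$P(x)+2Ms|x|+t\Big(M(|x|-2x_i)+(1-s)\big(M-P(e_i)\big)\Big),$$

where $s$ and $t$ are new. At $(s,t)=(0,0),(1,0),(0,1),(1,1)$ this equals, respectively,

$$P(x),\qquad P(x)+2M|x|,\qquad P(x)-P(e_i)+M\|x-e_i\|_1,\qquad P(x)+M(3|x|-2x_i).$$

It is therefore valid, and (a), (c) and (d) persist. The old zeros remain zeros. So are the points $(x,s,t)=(0,1,0)$, $(0,1,1)$ and $(e_i,0,1)$. Thus the span of the zeros now contains $e_i$ and the two new unit vectors. After all $m+2$ steps, (b) holds. $\square$

### 4.2 Interpolation on the binary cube

The next lemma bounds an arbitrary function on the cube by a quadratic in more variables, with equality along prescribed edges.

**Lemma 5** *Let $h:\{0,1\}^k\to\mathbb R$ satisfy $h(0)=0$, and let $E_1,\dots,E_K$ be pairs of adjacent vertices of $\{0,1\}^k$. There is a multilinear quadratic $c(z,w,u)$, where $z\in\mathbb R^k$, $w\in\mathbb R$ and $u\in\mathbb R^K$, such that:*

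- *(a) $c(z,w,u)\ge h(z)$ at all binary points;*
- *(b) equality holds at $(0,0,0)$, at $(0,1,0)$, at $(0,1,e_\rho)$ for all $\rho$, and at $(z,0,e_\rho)$ for all $\rho$ and all $z\in E_\rho$;*
- *(c) no non-zero multilinear quadratic vanishes at all the binary points where equality holds.*

**Proof.** Let $H=\max h$. For each $\rho$, take an affine function $\ell_\rho\ge h$ that equals $h$ on $E_\rho$. (Interpolate on $E_\rho$, and add a large multiple of the Hamming distance to $E_\rho$.) Consider

$$c=H|z|+\sum_\rho u_\rho\big(\ell_\rho(z)-H|z|-w\,\ell_\rho(0)\big)+H'w|z|+H''\sum_{\rho<\rho'}u_\rho u_{\rho'}.$$

For $u=0$ this is $(H+H'w)|z|$. For $u=e_\rho$ it is $\ell_\rho(z)$ if $w=0$, and $\ell_\rho(z)-\ell_\rho(0)+H'|z|$ if $w=1$. Hence (a) and (b) hold once $H'$, and then $H''$, is large enough.

The multilinear quadratics that satisfy (a) and (b) thus form a non-empty polyhedron. It contains no line, because a multilinear polynomial is determined by its values at binary points. Any vertex of this polyhedron satisfies (c). $\square$

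### 4.3 Arithmetic systems

We need a finite set of linear equations whose solutions behave like combinations of derivations and the identity map.

**Definition 2** *An* arithmetic system *consists of:*

- *a finite set $\Omega=-\Omega$ of real numbers that contains $\frac14$, $\frac12$ and $1$;*
- *a set $A$ of pairs $(a,a')$ with $a,a',a+a'\in\Omega$, including $(\frac14,\frac14)$ and $(\frac12,\frac12)$;*
- *a set $\Theta$ of numbers $\theta\in[0,1]$ with $\theta,\theta^2\in\Omega$.*

*A* solution *is a map $\varphi:\Omega\to\mathbb R$ with $\varphi(-a)=-\varphi(a)$ for all $a$, and*

$$\varphi(a+a')=\varphi(a)+\varphi(a')\qquad((a,a')\in A),\tag{2}$$

$$\varphi(\theta^2)=2\theta\varphi(\theta)-\theta^2\varphi(1)\qquad(\theta\in\Theta).\tag{3}$$

*The* size *of the system is $|\Omega|+|A|$. Its* nullity *is the dimension of the real vector space of solutions.*

The identity map is always a solution. For any solution $\varphi$, the map $D(a)=\varphi(a)-\varphi(1)a$ is a solution with $D(1)=0$. It therefore satisfies $D(\theta^2)=2\theta D(\theta)$ for $\theta\in\Theta$.

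**Lemma 6** *Let $\alpha_1,\dots,\alpha_k\in\mathbb R$ generate a field of transcendence degree $\tau$. There is an arithmetic system of nullity at most $\tau+1$ in which $\Omega$ contains $\alpha_1,\dots,\alpha_k$.*

**Proof.** We may assume that $\alpha_1,\dots,\alpha_\tau$ is a transcendence basis. For $j>\tau$, take the minimal polynomial of $\alpha_j$ over $\mathbb Q(\alpha_1,\dots,\alpha_\tau)$ and clear denominators. This gives $f_j\in\mathbb Q[X_1,\dots,X_\tau,X_j]$ with $f_j(\alpha)=0$ and $\partial_jf_j(\alpha)\ne0$. Let $\Delta\ge1$ bound the degrees of the $f_j$. Let $W$ be the set of values at $\alpha$ of the monomials of degree at most $\Delta$.

For each $\gamma\in W\cup(W+W)$, multiply $\gamma$ by a non-zero rational so that it lies in $[0,1]$, and put the result in $\Theta$. Let $B$ consist of $\frac14,\frac12,1$, the $\alpha_j$, the members of $\Theta$ and their squares. Let $V$ be the rational span of $B$.

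The additive group generated by $B$ has a finite $\mathbb Z$-basis. Write each member of $B$ as a sum of basis elements and their negatives. Let $\Omega$ consist of $0$, the basis elements, all the partial sums and the negatives of these numbers. Let $A$ record the additions performed, together with the two compulsory pairs. Every solution $\varphi$ is then the restriction of a $\mathbb Q$-linear map on $V$, which we also call $\varphi$.

It suffices to prove that $\varphi=0$ whenever $\varphi(1)=\varphi(\alpha_1)=\dots=\varphi(\alpha_\tau)=0$. In that case, (3) and $\mathbb Q$-linearity give $\varphi(\gamma^2)=2\gamma\varphi(\gamma)$ for all $\gamma\in W\cup(W+W)$. By polarisation, for $\mu,\mu'\in W$ we have $\mu\mu'\in V$ and

$$\varphi(\mu\mu')=\mu\varphi(\mu')+\mu'\varphi(\mu).$$

By induction on the degree, $\varphi(f(\alpha))=\sum_j\partial_jf(\alpha)\varphi(\alpha_j)$ for every rational polynomial $f$ of degree at most $\Delta$. Taking $f=f_j$ gives $\varphi(\alpha_j)=0$ for $j>\tau$. So $\varphi$ vanishes on $W$, hence on $B$, and hence on $V$. $\square$

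### 4.4 The construction

Let $P$ be as in Lemma 4, with diagonal coefficients $P_{ii}$. We define the *key values* of $P$ to be:

- the numbers $P(v)$, for $v\in\{0,1\}^d$ with $|v|\le2$;
- the numbers $P_{ii}/4$;
- one integer that bounds all $|\partial_iP|$ on the box.

**Proposition 2** *Take an arithmetic system of size $S$ in which $\Omega$ contains the key values of $P$. Then $P$ has a lifting $q$ in $O(d^2S)$ variables whose co-dimension is at most the nullity of the system. The new variables have zero diagonal coefficients.*

**Proof.** We construct $q$, and then an injective linear map from $I(q)$ to the space of solutions.

Let $L=\max\Omega$, so that $L\ge1$ and $|\partial_iP|\le L$ on the box. Introduce a variable $x_0$, write $\xi=(x_0,x)$, and put

$$Q(\xi)=P(x)+3Lx_0|x|.$$

This is valid. Its zeros include $\{0\}\times Z(P)$ and the segment from $0$ to $e_0$, so they affinely span $\mathbb R^{d+1}$.

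For each $i\in\{0,\dots,d\}$ and each $a\in\Omega$, introduce seven variables $z_j$ of *type* $(i,a)$. Let $b$ be the linear map from $z$-space to $\mathbb R^{d+1}$ that sends the unit vector of a variable of type $(i,a)$ to $ae_i$. We identify a set $J$ of these variables with its incidence vector. Let $X(J)$ be the set of minimisers of $Q(\xi)+b(J)^T\xi$ over $[0,1]^{d+1}$, and let $-h(J)$ be the minimum. Note that $h(\emptyset)=0$ and $X(\emptyset)=Z(Q)$.

In Steps 2 to 4 below, certain sets $J$ are designated as *tests*. They depend only on $P$ and the system, so we may regard them as fixed from the start. There are $O(d^2|\Omega|+|A|)$ of them. Apply Lemma 5 to $h$ and the following edges:

- for each test, one edge that contains it;
- for each variable $j$, of type $(i,a)$ say, the edge joining $\{j'\}$ to $\{j',j\}$, where $j'\ne j$ is some variable of type $(i,L)$.

At both ends $J$ of an edge of the second kind we have $b(J)\ge0$, and so $0\in X(J)$. With $c$ given by Lemma 5, define

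$$q(\xi,z,w,u)=Q(\xi)+b(z)^T\xi+c(z,w,u).$$

By Lemma 5(a) and (F1), $q$ is valid. It is a lifting of $P$ with the stated number of variables. If $c(J,w,u)=h(J)$ at a binary point, then $(\xi,J,w,u)\in Z(q)$ for all $\xi\in X(J)$.

Now let $r\in I(q)$, and write

$$r=R(\xi)+\Big(\beta(z)+w\gamma^0+\sum_\rho u_\rho\gamma^\rho\Big)^T\xi+C(z,w,u),$$

where $\beta$ is linear and $C(0)=0$.

*Step 1: the equation given by a test.* The zeros of $q$ over $(z,w,u)=0$ show that $R$ vanishes on $Z(Q)$. Those over $(0,1,0)$ then show that $(\gamma^0)^T\xi$ is constant on $Z(Q)$, so $\gamma^0=0$. In the same way, those over $(0,1,e_\rho)$ give $\gamma^\rho=0$. The zeros over $(J,0,e_\rho)$, with $J\in E_\rho$, now show that

$$R(\xi)+\beta(J)^T\xi\ \text{ is constant on }X(J)\text{, for every test }J.\tag{4}$$

Say that $J$ is *balanced at* $x^*\in[0,1]^d$ if:

- $b_i(J)\ge-3L$ for all $i\ge1$;
- $P(x)+\sum_{i\ge1}b_i(J)x_i$ attains its minimum over the box at $x^*$, and this minimum equals $b_0(J)$.

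In that case the minimum of $Q(\xi)+b(J)^T\xi$ is $b_0(J)$ on the face $x_0=0$. It is also $b_0(J)$ on the face $x_0=1$, where it is attained at $x=0$. The function is affine in $x_0$, so both $(0,x^*)$ and $e_0$ lie in $X(J)$. Since $R(e_0)=0$, it follows from (4) that a test balanced at $x^*$ satisfies

$$R(0,x^*)+\sum_{i\ge1}\beta_i(J)x_i^*=\beta_0(J).\tag{5}$$

*Step 2: the map $\varphi$.* Let $v\in\{0,1\}^d$ with $|v|\le2$. A *base set* for $v$ consists of:

- two variables of type $(i,L)$, for each $i$ with $v_i=0$;
- two of type $(i,-L)$ and two of type $(0,-L)$, for each $i$ with $v_i=1$;
- one of type $(0,P(v))$.

It has at most four variables of any one type. Let $J$ be a set of at most three variables, at most one of which has a type $(i,a)$ with $i\ge1$. Suppose that $b_0(J)=\sum_{i\ge1}b_i(J)v_i$. Choose a base set $B$ for $v$ that is disjoint from $J$. For both $B$ and $B\cup J$, the component $b_i$ lies in $[L,3L]$ if $v_i=0$, and in $[-3L,-L]$ if $v_i=1$. It follows that both sets are balanced at $v$. If they are tests, then subtracting the two equations (5) gives

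$$\beta_0(J)=\sum_{i\ge1}\beta_i(J)v_i.\tag{6}$$

We make $B$ and $B\cup J$ tests in the following cases, in which $i$ and $k$ are distinct members of $\{1,\dots,d\}$.

- Take $J=\{j\}$ with $j$ of type $(i,a)$, and take $v=0$ and $v=e_k$. Then (6) shows that $\beta(\{j\})$ is a multiple of $e_i$.
- Take $J=\{j,j'\}$ with $j$ of type $(i,a)$ and $j'$ of type $(0,a)$, and take $v=e_i$ and $v=e_i+e_k$. The difference of the two equations (6) is $\beta_k(\{j'\})=0$. As $d\ge2$, this covers every $k\ge1$. The equation for $v=e_i$ then reads $\beta_0(\{j'\})=\beta_i(\{j\})$.

Hence there is a map $\varphi:\Omega\to\mathbb R$, depending linearly on $r$, such that

$$\beta(\{j\})=\varphi(a)e_i\quad\text{for every }j\text{ of type }(i,a),\ 0\le i\le d.$$

There is one more case.

- Take $v=0$. Let $J$ consist of two variables of types $(0,a)$ and $(0,-a)$, or of three variables of types $(0,a)$, $(0,a')$ and $(0,-a-a')$ with $(a,a')\in A$. Then (6) shows that $\varphi$ is odd and satisfies (2).

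Finally, in equation (5) for a base set the terms in $\varphi(-L)$ cancel, leaving

$$R(0,v)=\varphi(P(v))\qquad(v\in\{0,1\}^d,\ |v|\le2).\tag{7}$$

*Step 3: $\varphi$ is a solution.* For $\theta\in\Theta\cup\{\frac12,1\}$, form a test from two variables of type $(1,-\theta)$, one of type $(k,L)$ for each $k\ge2$, and one of type $(0,-\theta^2)$. Since $\partial_kP+L\ge0$, the function $P(x)+\sum_{i\ge1}b_ix_i$ attains its minimum on the first axis. There it equals $x_1^2-2\theta x_1$, by Lemma 4(c). So the test is balanced at $\theta e_1$, and (5) gives

$$R(0,\theta e_1)=2\theta\varphi(\theta)-\varphi(\theta^2).$$

The right-hand side is $\varphi(1)$ for $\theta=1$ and $\varphi(1)/4$ for $\theta=\frac12$. Since also $R(0)=0$, we have $R(0,te_1)=\varphi(1)t^2$ for all $t$. This proves (3).

*Step 4: if $\varphi=0$, then $r=0$.* Suppose that $\varphi=0$, so that $\beta=0$. For each $i\ge1$, form a test from one variable of type $(i,-P(e_i))$, one of type $(k,L)$ for each $k\notin\{0,i\}$, and one of type $(0,-P_{ii}/4)$. The minimum is now attained on the $i$th axis, where the function equals $P_{ii}(x_i^2-x_i)$. Because $P_{ii}\ge0$, the test is balanced at $e_i/2$. Hence $R(0,e_i/2)=0$. Together with (7), this shows that $R(0,x)$ is identically zero. Since $R$ also vanishes on the segment from $0$ to $e_0$, it is the product of $x_0$ and a linear form in $x$.

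For each $i\ge1$, form a last test from four variables of type $(i,-L)$, one of type $(k,L)$ for each $k\notin\{0,i\}$, and three of type $(0,-L)$. On each of the faces $x_0=0$ and $x_0=1$, the minimum of $Q+b^T\xi$ is $P(e_i)-4L$, attained at $x=e_i$. By (4), $R(1,e_i)=R(0,e_i)=0$. Therefore $R=0$ and $r=C$.

For each of the variables in $(z,w,u)$, the set $Z(q)$ contains a segment in that direction, with $\xi=0$. For $w$, the segment joins $(0,0,0)$ to $(0,1,0)$. For $u_\rho$, it joins $(0,1,0)$ to $(0,1,e_\rho)$. For $z_j$, it is supplied by the edge of the second kind. By (F2), $C$ is multilinear. It vanishes at every binary point where $c=h$, so $C=0$ by Lemma 5(c).

Thus $r\mapsto\varphi$ is injective, and Lemma 1 completes the proof. $\square$

### 4.5 The lifting theorem

We can now prove the main result.

**Theorem 1** *Let $p$ be a non-zero valid quadratic in $m$ variables. The least co-dimension of a face of $QPB_n$ induced by a lifting of $p$, taken over all $n\ge m$, is*

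$$\nu(p)+\tau(p)+1.$$

*In particular, $p$ can be lifted to a facet if and only if either $p$ is a positive multiple of some $x_i(1-x_i)$, or $p$ has non-negative diagonal and the ratios of its non-zero coefficients are algebraic.*

**Proof.** Proposition 1 gives the lower bound. If $p^\circ=0$, then $p$ itself attains it, by Lemma 2.

Otherwise, scale $p$ so that one coefficient of $p^\circ$ is $\pm1$, and apply Lemma 4 to $p^\circ$. The key values of the resulting $P$ lie in a field of transcendence degree $\tau(p)$. By Lemma 6 and Proposition 2, $P$ has a lifting of co-dimension at most $\tau(p)+1$. After switching and renumbering, which preserve co-dimension, this is a lifting $q^\circ$ of $p^\circ$. With $\lambda$ as in (1), the quadratic $q^\circ+\sum_{i\in N}\lambda_ix_i(1-x_i)$ is a lifting of $p$. By Lemma 2, its co-dimension is at most $\nu(p)+\tau(p)+1$.

This number equals one exactly when $(\nu(p),\tau(p))$ is $(1,-1)$ or $(0,0)$. These are the two cases stated. $\square$

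For example, $(x_1-\theta)^2\ge0$ lifts to a facet when $\theta=1/\sqrt2$. When $\theta=1/\pi$, the least attainable co-dimension is two. All of the extended triangle inequalities of [2] lift to facets.

## 5 Consequences for the Facets of $QPB_n$

Proposition 2 also bounds the number of variables. We use this first for rational inequalities, and then to construct facets with complicated coefficients.

### 5.1 Rational inequalities

**Corollary 1** *Let $p\ne0$ be valid, with rational coefficients and non-negative diagonal. Then $p$ lifts to a facet of $QPB_n$ for some $n$ that is polynomial in $m$ and the encoding length of $p$. If $p$ is multilinear, the lifting can be chosen to induce a facet of $BQP_n$ as well.*

**Proof.** Each step in the proof of Lemma 4 increases an upper bound on the coefficients by a factor $O(m)$. So the key values have polynomial encoding length, and so does a common denominator $T$ divisible by 4. The key values, and $\frac14$, can be produced from $1/T$ by polynomially many doublings and additions. Record these in a system with $\Theta=\emptyset$. A solution is determined by $\varphi(1/T)$, so the nullity is one and Proposition 2 gives the facet.

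If $p$ is multilinear, omit the variable $\zeta$ in Lemma 4. Property (c) of that lemma is used only in Step 3, which is not needed when $\Theta=\emptyset$. The resulting lifting $q$ is multilinear. By (F1), a multilinear quadratic that vanishes on the binary zeros of $q$ vanishes on all of $Z(q)$. It is thus a multiple of $q$, so $q$ induces a facet of $BQP_n$. $\square$

Although $QPB_m$ is not polyhedral, it is determined by facets in higher dimensions.

**Corollary 2** *A point $(x,y)$ lies in $QPB_m$ if and only if, when padded with zeros, it satisfies every facet-inducing inequality of $QPB_n$ for every $n\ge m$.*

**Proof.** Necessity is clear. As $QPB_m$ is compact, a point outside it violates a valid inequality $p\ge0$ with rational coefficients. By (1), it violates either $p^\circ\ge0$ or some inequality $y_{ii}\le x_i$. By Theorem 1, the violated inequality lifts to a facet. $\square$

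### 5.2 Facets with complicated coefficients

Since $BQP_n$ is a 0-1 polytope, its facets can be written with integer coefficients of $O(n^2\log n)$ bits [20]. Nothing of the kind holds for $QPB_n$.

**Corollary 3** *There is a constant $\kappa>0$ such that, for all sufficiently large $n$, the set $QPB_n$ has:*

- *a facet with two non-zero coefficients whose ratio is at least $2^{2^{\kappa n}}$;*
- *a facet with two non-zero coefficients whose ratio has degree at least $2^{\kappa n}$ over $\mathbb Q$.*

**Proof.** Let $\theta_0=\frac12$. For $j=1,\dots,k$, put $\theta_j=\theta_{j-1}^2$ in the first case and $\theta_j=\sqrt{\theta_{j-1}}$ in the second. Then $1/\theta_k$ is $2^{2^k}$ in the first case. In the second it is $2^{1/2^k}$, which has degree $2^k$.

Apply Lemma 4 to $p=\theta_k+x_1$. Since $0<\theta_k<1$, the integer bounds on derivatives can be chosen independently of $k$. The key values can then be produced from $\pm\frac14$ and $\pm\theta_k$ by a bounded number of additions. Form a system from these additions and the numbers $\pm\theta_j$. Take $\Theta=\{\theta_0,\dots,\theta_{k-1}\}$ in the first case and $\Theta=\{\theta_1,\dots,\theta_k\}$ in the second. The size is $O(k)$.

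A solution with $\varphi(1)=0$ vanishes at $\frac14$ and $\theta_0$. By (3) it vanishes at every $\theta_j$, and so it is zero. Hence the nullity is one, and $p$ lifts to a facet in $O(k)$ variables. By Theorem 3 of [5], this remains a facet for all larger $n$. $\square$

## 6 Strengthening Facets of the Boolean Quadric Polytope

Burer & Letchford [5, Section 7] asked whether a facet of $BQP_n$ that is not a facet of $QPB_n$ can be strengthened to one. Corollary 1 gives a positive answer if variables may be added. We now show that, for fixed $n$, this is sometimes impossible and sometimes possible.

### 6.1 A criterion

Throughout this section, $n\ge2$ and $f$ is a multilinear quadratic that induces a facet of $BQP_n$. Put

$$f_\lambda=f-\sum_i\lambda_ix_i(1-x_i).$$

We call $f_\lambda$ a *strengthening* of $f$ if it is valid and $\lambda\ge0$.

No relevant facet is excluded by this definition. Indeed, a valid quadratic that vanishes on the roots of $f$ agrees on binary points with a non-negative multiple of $f$. It is therefore a non-negative combination of the $x_i(1-x_i)$, or a positive multiple of some $f_\lambda$. If some $\lambda_i<0$, then $f_\lambda$ does not induce a facet, by Proposition 1.

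**Lemma 7** *The roots of $f$ affinely span $\mathbb R^n$.*

**Proof.** Suppose that an affine function $\ell\ne0$ vanishes on the roots. As functions on $\{0,1\}^n$, both $\ell$ and $x_j\ell$ are multiples of $f$. So each $x_j$ is constant on the binary points where $\ell\ne0$, and there is exactly one such point. This is impossible for an affine function when $n\ge2$. $\square$

**Proposition 3** *If $f_\lambda$ is valid, its co-dimension is $n+1$ minus the rank of the vectors*

$$\big(x_1(1-x_1),\dots,x_n(1-x_n)\big),\qquad x\in Z(f_\lambda).$$

**Proof.** A member of $I(f_\lambda)$ vanishes on the roots of $f$. It thus has a unique expression as $\eta_0f_\lambda+\sum_i\eta_ix_i(1-x_i)$. Such a quadratic lies in $I(f_\lambda)$ exactly when $(\eta_1,\dots,\eta_n)$ is orthogonal to the vectors displayed. $\square$

For $\lambda=0$, this and (F1) show that $\operatorname{codim}f$ is one plus the number of indices that are not free. The criterion of [5] is a special case.

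### 6.2 The Boros–Hammer inequalities

Let $\omega(x)=v^Tx+s$, with $v$ and $s$ integral, and put

$$q_\mu=\omega(\omega-1)+\sum_i\mu_ix_i(1-x_i).$$

The Boros–Hammer inequality is the case $\mu_i=v_i^2$. The following result extends Theorem 5 of [5] to all $\mu$.

**Theorem 2** *Suppose that $n\ge2$ and that the Boros–Hammer inequality for $(v,s)$ induces a facet of $BQP_n$. Then $q_\mu$ is valid if and only if $\mu_i\ge|v_i|$ for all $i$. In that case,*

$$\operatorname{codim}q_\mu=1+\big|\{i:\ |v_i|\ge2\ \text{ or }\ \mu_i>|v_i|\}\big|.$$

*In particular, if some $|v_i|\ge2$, then no strengthening induces a facet of $QPB_n$.*

**Proof.** By switching, we may assume that $v\ge0$. The roots are the binary points with $\omega\in\{0,1\}$. For each $i$, some root has $\omega=x_i$. Otherwise all roots would satisfy $\omega+x_i=1$, contrary to Lemma 7. Starting from such a root, move $x_i$ a distance $t$ into the box. The value of $q_\mu$ becomes

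$$(\mu_i-v_i)t+(v_i^2-\mu_i)t^2.$$

So validity requires $\mu_i\ge v_i$. Moreover, if $\mu_i=v_i\le1$, then $q_\mu$ vanishes on this whole edge.

For the converse, let $\psi$ be the function of period one that equals $t(1-t)$ on $[0,1]$. For $a,b\in[0,1)$, the quantity $\psi(a)+\psi(b)-\psi(a+b)$ equals $2ab$ if $a+b\le1$, and $2(1-a)(1-b)$ otherwise. Thus $\psi$ is subadditive, and strictly so when neither argument is an integer. Since $\omega(\omega-1)\ge-\psi(\omega)$, we obtain

$$q_\mu(x)\ \ge\ \sum_i\big(\mu_i\psi(x_i)-\psi(v_ix_i)\big).$$

If $\mu\ge v$, every term is non-negative. The $i$th term is positive when $x_i$ is fractional and either $v_i\ge2$ or $\mu_i>v_i$. For such $i$, therefore, $x_i$ is binary at every zero. For every other $i$ we have found an edge of zeros in direction $i$. The formula now follows from Proposition 3. $\square$

Thus $\mu_i=|v_i|$ gives the unique strongest inequality in the family. Its validity can also be derived by identifying variables in a cut-type inequality of [17]. Facets with some $|v_i|\ge2$ do exist, for instance among the hypermetric facets [8]. So the answer to the question in [5] is negative in general.

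### 6.3 A strengthening that yields a facet

When only one index fails to be free, Proposition 3 can be made explicit.

**Proposition 4** *Suppose that $k$ is the only index that is not free. For each edge of the box in direction $k$, let $a$ and $b$ be the values of $f$ at its ends. Let $\lambda^*$ be the minimum of $(\sqrt a+\sqrt b)^2$ over these edges. Some strengthening of $f$ induces a facet of $QPB_n$ if and only if this minimum is attained at an edge with $ab>0$. That strengthening is then $f-\lambda^*x_k(1-x_k)$.*

**Proof.** For each free $i$, $f$ vanishes on an edge in direction $i$, which forces $\lambda_i=0$. So we need only consider $q=f-\lambda x_k(1-x_k)$. By (F1), $q$ is valid if and only if it is non-negative on the edges in direction $k$. By (F1) and Proposition 3, it then induces a facet if and only if it has a zero in the interior of such an edge.

On such an edge $(a,b)\ne(0,0)$, and with $t=x_k$ we have

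$$q=\big(\sqrt a\,(1-t)-\sqrt b\,t\big)^2+\big((\sqrt a+\sqrt b)^2-\lambda\big)\,t(1-t).$$

This is non-negative on $[0,1]$ exactly when $\lambda\le(\sqrt a+\sqrt b)^2$. It then has an interior zero exactly when equality holds and $ab>0$. $\square$

To show that the condition can be met, we use the following quadratic in $u\in\mathbb R^6$, where $U=u_1+\dots+u_5$:

$$F(u)=1-2U+u_6+\sum_{1\le i\le j\le5}u_iu_j-u_6(u_1+u_2+u_3)+u_6^2.$$

Introduce affine coordinates $a\in\mathbb R^6$, and a function $\delta$, by

$$a=(u_1,\ u_2,\ u_3,\ u_4+u_6,\ u_5+u_6,\ 2+u_6-U),\qquad\delta=1+u_6.$$

Expanding gives

$$\sum_ia_i=3\delta-1,\qquad2F(u)=\sum_ia_i^2-\delta^2-1,\qquad F(-u)-F(u)=4U-2u_6=6+2\delta-4a_6.\tag{8}$$

The next lemma is the property of the Schläfli polytope mentioned in Subsection 2.3. We include a proof in these coordinates, writing $\mathbf 1$ for the all-ones vector.

**Lemma 8** *$F$ is non-negative on $\mathbb Z^6$. Its integer zeros are the 27 points with $a=-e_i$, $a=e_i+e_j$ $(i\ne j)$ or $a=\mathbf 1-e_i$, and all of them have $u\in\{0,\pm1\}^6$. Every quadratic that vanishes at these points is a multiple of $F$.*

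**Proof.** Let $u$ be integral. If $\delta\notin\{0,1,2\}$, then $\sum a_i^2\ge(3\delta-1)^2/6>\delta^2+1$. If $\delta\in\{0,1,2\}$, then $\sum a_i^2\ge|3\delta-1|=\delta^2+1$, with equality exactly at the points listed. The bound on $u$ can be read off from the list.

The 15 points $e_i+e_j$ impose independent conditions on the 28-dimensional space of quadratics in $a$. So those that vanish at these points form a space of dimension 13. This space contains

$$\sum_i\eta_ia_i(a_i-1)+(\delta-1)\ell(a)\tag{9}$$

for every $\eta\in\mathbb R^6$ and every affine $\ell$. If (9) is identically zero, then evaluating its part of degree two at $e_i-e_j$ gives $\eta_i+\eta_j=0$ for all $i\ne j$, whence $\eta=0$ and $\ell=0$. Thus (9) describes the whole space.

Vanishing at the six points $\mathbf 1-e_i$ forces $\ell=\gamma(\delta-2)$ for some scalar $\gamma$. Vanishing at $-e_i$ then forces $\eta_i=-\gamma$. Only one parameter remains. $\square$

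**Theorem 3** *Put $u_i=x_i+x_{i+6}-1$ for $i=1,\dots,6$, and let*

$$f=F(u)+x_{13}(4U-2u_6)+\sum_{i=1}^{12}x_i(1-x_i).$$

*Then $f$ induces a facet of $BQP_{13}$ but not of $QPB_{13}$. The strengthening $f-4x_{13}(1-x_{13})$ induces a facet of $QPB_{13}$.*

**Proof.** The last sum cancels all squared terms, so $f$ is multilinear. At binary points it equals $F(u)$ if $x_{13}=0$ and $F(-u)$ if $x_{13}=1$. Its values there are thus non-negative integers. Let $f_0$ and $f_1$ be its restrictions to $x_{13}=0$ and $x_{13}=1$.

We first show that $f_0$ induces a facet of $BQP_{12}$. Let $r$ be a multilinear quadratic that vanishes on the binary zeros of $f_0$, and fix $i\le6$. Exchanging $x_i$ and $x_{i+6}$ changes $r$ by $(x_i-x_{i+6})\ell$, where $\ell$ is affine in the other ten variables. The exchange preserves $u$, so $\ell$ vanishes at every binary zero of $f_0$ with $u_i=0$.

For each $j\ne i$, there is a zero of $F$ with $u_i=u_j=0$, namely $a=e_k+e_l$ with $k,l\notin\{i,j\}$. Hence $x_j$ and $x_{j+6}$ have the same coefficient in $\ell$, and $\ell$ is an affine function of the $u_j$ with $j\ne i$.

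The integer zeros of $F$ with $u_i=0$ affinely span that hyperplane. Indeed, the zeros $u=e_k$ and $u=e_k+e_l$, with $k,l\in\{1,\dots,5\}\setminus\{i\}$, affinely span $\{u_i=u_6=0\}$. For $i\le5$ there is also a zero with $u_i=0$ and $u_6\ne0$: take $a=-e_6$ if $i\le3$, and $a=\mathbf 1-e_6$ if $i\in\{4,5\}$. Therefore $\ell=0$.

So $r$ is invariant under all six exchanges, and hence agrees on binary points with a quadratic in $u$. By Lemma 8, $r$ is a multiple of $f_0$. Thus $f_0$ induces a facet of $BQP_{12}$, and so does its switching $f_1$.

Now let a multilinear quadratic vanish on all binary zeros of $f$. After subtracting a multiple of $f$, it has the form $x_{13}\ell'$, where $\ell'$ is affine in $x_1,\dots,x_{12}$ and vanishes on the roots of $f_1$. By Lemma 7, $\ell'=0$. Hence $f$ induces a facet of $BQP_{13}$.

The indices $1,\dots,12$ are free. For $i\le5$ and for $i+6$, use the zeros $u=e_j$ and $u=e_j+e_i$, where $j\le5$ and $j\ne i$. For 6 and 12, use $u=e_1+e_2$ and $u=e_1+e_2+e_6$.

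Finally, the values of $f$ at the ends of an edge in direction 13 are $F(u)$ and $F(-u)$. At each of the 27 zeros we have $6+2\delta-4a_6\ge4$. By (8), if one of the two values is zero, then the other is at least 4. In particular, 13 is not free, so $f$ does not induce a facet of $QPB_{13}$. If neither value is zero, then both are at least 1, and both equal 1 when $u=0$. So $\lambda^*=4$, and it is attained at an edge with two positive values. Proposition 4 completes the proof. $\square$

## 7 Concluding Remarks

The facets of $QPB_n$ are far more varied than those inherited from the Boolean quadric polytope. Theorem 1 shows that only negative diagonal coefficients and transcendence can prevent a non-zero valid inequality from being the restriction of a facet.

Our results do not list the facets for any fixed $n$, and the construction in Section 4 uses many variables. Three questions seem natural. What is the least $n$ for which $QPB_n$ has a facet with a positive diagonal coefficient? By Theorem 3, it is at most 13. What is the least $n$ for which there is an irrational facet? And can the multiplier $\lambda^*$ in Proposition 4 be irrational?
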